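# The Max k-Cut Problem on Hypergraphs with a Matroid Constraint on Every Part

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samei and Solis-Oba showed that local search cuts a fraction $1-\frac1k$ of the weight of a hypergraph even when the $k$ parts must contain terminals or have equal sizes. We ask how much of this guarantee survives when every part must be independent in a given matroid, assuming that such a partition exists. For every matroid, some feasible partition cuts at least a fraction $1-\frac2k$. The reason is that a uniformly random partition into $k$ bases puts two given elements together with probability at most $\frac2k$. With recent counting algorithms this gives a randomized $(1-\frac2k-\varepsilon)$-approximation. For matroids representable over $\mathbb C$, some feasible partition cuts at least a fraction $\frac{k-1}{k+1}$, and this fraction is best possible for $k=2$. Local search with single swaps has no constant ratio, but exchanging sets of nodes gives ratio $\frac{k-1}{k+3}-\varepsilon$ on every matroid. Finally, if $k-\sigma$ independent sets cover the nodes and $\sigma\ge4\sqrt{k\ln k}$, a randomized local search cuts at least a fraction $1-\frac1k-\frac{15\ln k}{\sigma k}$.

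## 1 INTRODUCTION

Let $H=(V,E)$ be a hypergraph with $n$ nodes and positive integer weights $w$ on its hyperedges, and let $2\le k\le n$. We assume that every hyperedge has at least two endpoints, and we write $W>0$ for the total weight. A partition $V_1,\dots,V_k$ of $V$ *cuts* a hyperedge if no part contains all its endpoints.

Samei and Solis-Oba (2018) study the problem of maximizing the weight of the cut subject to a set of constraints. Their algorithm accepts any constraints, and they analyze it for terminals and for sizes. It is natural to ask which other constraints leave room for a large cut.

In the *matroid max $k$-cut problem* we are also given a matroid $M$ on $V$, through an independence oracle. A partition is *feasible* if all its parts are independent, and we seek a feasible partition with the heaviest cut. We always assume that a feasible partition exists, in which case one can be found in polynomial time (Edmonds, 1965). We allow empty parts, since moving a node into an empty part preserves feasibility and does not reduce the cut. The problem includes the following constraints.

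- Max $k$-cut: $M$ is the free matroid.
- Max multiway cut: the $k$ terminals are parallel and the other nodes are free. Several parallel classes give the problem of Liu et al. (2006).
- Equal capacities or equal sizes: $M$ is uniform.
- Forests: the nodes of $H$ are the links of a network, and each part must be acyclic.

The results of Sections 2 to 4 also apply when each part must *span* a matroid, as in max Steiner $k$-cut. To see this, fix $k$ disjoint bases, restrict the matroid to their union, and make the other nodes free. Every feasible partition for the new matroid has spanning parts. Nothing is lost in this reduction, because all our guarantees are fractions of $W$.

We prove that the following fractions of $W$ can always be cut. All the algorithms run in polynomial or expected polynomial time.

| Assumption | Fraction | Obtained by |
|---|---|---|
| none | $\frac{k-1}{k+3}-\varepsilon$ | deterministic local search |
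| none | $1-\frac2k$ | existence proof; randomized algorithm with loss $\varepsilon$ |
| $M$ representable over $\mathbb C$ | $\frac{k-1}{k+1}$ | existence proof; randomized algorithm with loss $\varepsilon$ if $M$ is regular |
| $k-\sigma$ independent sets cover $V$, with $\sigma\ge4\sqrt{k\ln k}$ | $1-\frac1k-\frac{15\ln k}{\sigma k}$ | randomized local search |

Large complete graphs show that no fraction above $1-\frac1k$ can be guaranteed even without constraints. Thus an arbitrary matroid at most doubles the worst-case uncut weight. Some increase is unavoidable: for $k=2$ and matroids representable over $\mathbb C$, the best fraction is exactly $\frac13$. We do not determine the best fraction for $k\ge3$. For $k=2$ and arbitrary matroids we only show that it lies in $[\frac15,\frac13]$.

**Related Work:** We know of no earlier approximation guarantee for this problem on general matroids. When $k=2$ and only *one* side of the cut must be a basis, Lee et al. (2010) obtain ratio $\frac13-\varepsilon$, and Makarychev et al. (2025) obtain $\frac12$ on graphs. These algorithms do not control the other side. Parts of unequal prescribed sizes (Ageev and Sviridenko, 2000) are outside our model.

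Partitions into bases that balance a set or a weight function were found by Akrami et al. (2026), Oki and Schwarcz (2025) and Bérczi et al. (2026). Those objectives depend on a linear weight of each part, while a cut depends on interactions between elements. The matroid of $K_4$, used in Section 4, is the standard obstruction in that literature.

For a *single* random basis, swap rounding gives negative correlation (Chekuri et al., 2010), and the uniform distribution has pairwise correlation at most a factor of 2 (Huh et al., 2022). The complement of such a basis need not split into bases. Theorem 2 is an analogue of the second result for whole partitions. It uses the capacity method of Gurvits (2009), which Anari et al. (2021) applied to counting common bases.

The distribution in Section 4 is known in physics as a Gutzwiller-projected state, and its unitary invariance is standard there. For two elements, our use of this invariance amounts to the description of invariant states by Werner (1989). For two bases, Oki and Schwarcz (2025) use the same product of determinants to derive exchange properties. The walk in Section 5 is inspired by insertion in cuckoo hashing (Fotakis et al., 2005).

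## 2 THE LOCAL SEARCH ALGORITHM

In Sections 2 to 4 we assume that $V$ is the union of $k$ disjoint bases, each of size $r$. To arrange this, take a feasible partition and complete each part to a basis with new parallel copies of existing elements. The new nodes belong to no hyperedge. This step preserves regularity and representability over $\mathbb C$. Afterwards, every part of every feasible partition is a basis.

We first show that moving one node or swapping two, as Samei and Solis-Oba do, is not enough. Let $p$ be even and let $a_0,\dots,a_p$ be the standard basis of $\mathbb Q^{p+1}$. Put
$$b_0=a_0+\dots+a_p,\qquad b_i=b_0-a_i\quad(1\le i\le p).$$
One part is the basis $B=\{b_0,\dots,b_p\}$, and each of the other $k-1$ parts is a copy of the standard basis. The edges have weight one. They are $b_1b_2,b_3b_4,\dots,b_{p-1}b_p$, together with an edge from $b_0$ to each copy of $a_0$. The cut has weight $k-1$.

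No single node can move. An improving swap would have to exchange some $b_j$, $j\ge1$, with a copy of some $a_i$. There are three cases.

- If $i\notin\{0,j\}$, then $B-b_j+a_i$ contains the dependent set $\{b_0,b_i,a_i\}$.
- If $i=j$, then all vectors in the other part have coordinate $j$ equal to zero, so that part is not a basis.
- If $i=0$, then the swap gains one edge and loses one edge.

The partition is therefore a local optimum. By Theorem 1 below the optimum is at least $W/5>p/10$, so for every fixed $k$ the ratio tends to zero as $p$ grows.

Our algorithm uses the multiple exchange theorem (Greene, 1973; Woodall, 1974): for disjoint bases $A,B$ and any $X\subseteq A$, there is $Y\subseteq B$ such that $(A\setminus X)\cup Y$ and $(B\setminus Y)\cup X$ are bases. Such a set $Y$ can be computed by matroid intersection. Let $h_i$ denote the weight of the hyperedges contained in $V_i$.

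**Algorithm** Set Exchange$(H,w,M,\varepsilon)$
**Input:** Weighted hypergraph $H$, matroid $M$, accuracy $\varepsilon>0$.
**Output:** A partition of $V$ into $k$ bases.

1. Compute any partition $V_1,\dots,V_k$ into bases.
2. For each $i$, find $X_i\subseteq V_i$ such that splitting $V_i$ into $X_i$ and $V_i\setminus X_i$ cuts weight at least $h_i/2$ among the hyperedges inside $V_i$.
3. For each $i\ne l$, find a set $Y_{il}\subseteq V_l$ that can be exchanged with $X_i$.
4. If one of these exchanges increases the cut by more than $\varepsilon W/k^2$, perform it and return to Step 2. Otherwise output the partition.

A uniformly random subset satisfies Step 2 in expectation, so $X_i$ can be found by conditional expectations. There are at most $k^2/\varepsilon$ exchanges, and the running time is polynomial in the input size and $1/\varepsilon$.

Let $S$ be the weight of the final cut. Let $c_{il}$ be the weight of the hyperedges that lie in $V_i\cup V_l$ and meet both parts. Only these hyperedges can leave the cut in an exchange between $V_i$ and $V_l$. Hence, when the algorithm stops,
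$$\tfrac12h_i-c_{il}\le\varepsilon W/k^2\qquad\text{for all }i\ne l.\tag{1}$$
We have $\sum_ih_i=W-S$ and $\sum_{i\ne l}c_{il}\le2S$. Summing (1) over the ordered pairs gives
$$\tfrac{k-1}{2}(W-S)\le2S+\varepsilon W,\tag{2}$$
and so $(k+3)S\ge(k-1-2\varepsilon)W$.

**THEOREM 1.** *For every matroid, Set Exchange finds in polynomial time a feasible partition that cuts weight at least $(\frac{k-1}{k+3}-\varepsilon)W$.*

**Corollary 1.** *If $H$ is a bipartite graph, weight at least $(\frac{k-1}{k+1}-\varepsilon)W$ can be cut in polynomial time, for every matroid.*

*Proof.* Let $X_i$ be the intersection of $V_i$ with one side of the bipartition. The factor $\frac12$ then disappears from (1) and (2). □

## 3 MAX K-CUT PROBLEM WITH AN ARBITRARY MATROID

In this section we analyze a uniformly random ordered partition of $V$ into bases. We use the following facts about Lorentzian polynomials, which are homogeneous and have non-negative coefficients (Brändén and Huh, 2020).

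- (a) The polynomial $g(x)=\sum_{B}\prod_{v\in B}x_v$, summed over the bases of a matroid, is Lorentzian.
- (b) The class is closed under products, partial derivatives, and substitution of linear forms with non-negative coefficients, including zero, for the variables.
- (c) If $F$ is Lorentzian of degree $s\ge1$, then $F^{1/s}$ is concave on the non-negative orthant. Since it is homogeneous of degree one, it is also superadditive there.

Brändén and Huh also show that the Lorentzian polynomials are exactly the homogeneous strongly log-concave polynomials. So the inequality of Gurvits (2009) applies to them: if $P$ is Lorentzian of degree $s$ in $s$ variables, then
$$[z_1\cdots z_s]\,P\ \ge\ \frac{s!}{s^s}\,\inf_{z>0}\frac{P(z)}{z_1\cdots z_s},\tag{3}$$
where the left side denotes the coefficient of $z_1\cdots z_s$.

Fix a set $e\subseteq V$ of $s\ge2$ nodes. Let $N$ be the number of ordered partitions into bases, and let $N_e$ be the number of those with $e\subseteq V_1$. By symmetry, $N_e$ also counts the partitions with $e\subseteq V_j$ for any fixed $j$.

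For $1\le j\le k$, obtain $g_j$ from $g$ by renaming $x_u$ as $y_{uj}$ for every $u\in e$. The variables $x_v$ with $v\notin e$ are shared by all $k$ copies. Define
$$F(y)=\Big(\prod_{v\notin e}\frac{\partial}{\partial x_v}\Big)(g_1g_2\cdots g_k)\Big|_{x=0}.\tag{4}$$
By (a) and (b), $F$ is Lorentzian, and its degree is $kr-(kr-s)=s$. It enumerates the $k$-tuples of bases that use each node outside $e$ exactly once. In particular, for any map $\tau:e\to\{1,\dots,k\}$, the coefficient of $\prod_{u\in e}y_{u\tau(u)}$ counts the partitions that put each $u\in e$ in $V_{\tau(u)}$.

Let $P(z)$ be obtained from $F$ by setting $y_{uj}=z_u$ for all $u$ and $j$. Then $P$ is Lorentzian, and
$$\Big[\prod_{u\in e}z_u\Big]P=N.\tag{5}$$
For $z>0$, let $z^{(j)}$ be the point with $y_{uj}=z_u$ for all $u\in e$ and all other coordinates zero. Then $F(z^{(j)})\ge N_e\prod_uz_u$. By (c),
$$P(z)^{1/s}=F\Big(\sum_{j=1}^kz^{(j)}\Big)^{1/s}\ge\sum_{j=1}^kF(z^{(j)})^{1/s}\ge k\Big(N_e\prod_{u\in e}z_u\Big)^{1/s}.\tag{6}$$
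Combining (3), (5) and (6), we get
$$N\ge\frac{s!}{s^s}\,k^sN_e.\tag{7}$$
The set $e$ is uncut with probability $kN_e/N$, which (7) bounds by $s^s/(s!\,k^{s-1})$. For $s=2$ this equals $2/k$. A hyperedge is cut whenever two fixed endpoints of it are separated, so the expected weight of the cut is at least $(1-\frac2k)W$.

**THEOREM 2.** *Let $M$ be any matroid whose ground set is the union of $k$ disjoint bases. In a uniformly random partition into $k$ bases, $s\ge2$ given elements all lie in the same part with probability at most*
$$\varphi_s(k)=\frac{s^s}{s!\,k^{s-1}}.$$
*Consequently, every feasible instance of matroid max $k$-cut has a solution of weight at least $(1-\frac2k)W$.*

The algorithmic version relies on a recent result, available in two preprints (OpenAI, 2026; Chen and Liu, 2026). It states that there is a fully polynomial randomized approximation scheme for the number of common bases of two matroids given by independence oracles. Only Corollaries 2 and 3 use it.

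**Corollary 2.** *Let $k\ge3$, and suppose that every hyperedge has at least $s\ge2$ endpoints. A randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a feasible partition whose cut has expected weight at least $(1-\varphi_s(k)-\varepsilon)W$. In particular, it has ratio $1-\frac2k-\varepsilon$ on all hypergraphs.*

*Proof.* We have $\varphi_{s+1}(k)/\varphi_s(k)=(1+\frac1s)^s/k<1$, so $\varphi_s(k)$ bounds the probability for every hyperedge.

The ordered partitions into bases are the common bases of two matroids on $V\times\{1,\dots,k\}$. One is the direct sum of $k$ copies of $M$. The other is the partition matroid that allows one copy of each node. Including or excluding an element corresponds to contracting or deleting it in both matroids, so the counting problem is self-reducible. Approximate counting therefore gives sampling within total variation distance $\varepsilon$ (Jerrum et al., 1986). If the sampler fails, we return any feasible partition. □

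## 4 MAX K-CUT PROBLEM WITH A COMPLEX-REPRESENTABLE MATROID

Theorem 2 gives nothing for $k=2$. Its proof uses the invariance of the distribution under permutations of the parts. When $M$ is represented by vectors $a_v\in\mathbb C^r$, we can choose a distribution that has the whole unitary group as a symmetry.

For vectors $\xi_v\in\mathbb C^k$, $v\in V$, let
$$D\big((\xi_v)_{v\in V}\big)=\det\big[\xi_v\otimes a_v\big]_{v\in V}.\tag{8}$$
This is a $kr\times kr$ determinant, and it is linear in each $\xi_v$. Applying a unitary matrix $Q$ to all the $\xi_v$ multiplies $D$ by $(\det Q)^r$, so it leaves $|D|$ unchanged.

Let $f_1,\dots,f_k$ be the standard basis of $\mathbb C^k$. For a partition $V_1,\dots,V_k$, put $\xi_v=f_j$ when $v\in V_j$. Up to the order of its columns, the matrix in (8) then consists of the diagonal blocks $[a_v]_{v\in V_j}$. Hence $D=0$ unless all parts are bases, and in that case
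$$|D|^2=\prod_{j=1}^k\big|\det[a_v]_{v\in V_j}\big|^2.\tag{9}$$
Let $Z>0$ be the sum of (9) over the ordered partitions into bases. We choose a partition with probability $|D|^2/Z$.

Fix a set $e$ of $s\ge2$ nodes. For $\xi\in\mathbb C^k$ define
$$G(\xi)=\sum_{\tau:V\setminus e\to\{1,\dots,k\}}\big|D\big(\xi,\dots,\xi\,;(f_{\tau(v)})_{v\notin e}\big)\big|^2,\tag{10}$$
where $\xi$ occupies the $s$ positions of $e$. The probability that $e\subseteq V_j$ is $G(f_j)/Z$.

By Parseval's identity, applied to one position at a time, the sum in (10) is unchanged if we replace $f_1,\dots,f_k$ by the orthonormal basis $Qf_1,\dots,Qf_k$. Together with the invariance of $|D|$, this gives $G(Q\xi)=G(\xi)$. Therefore
$$G(\xi)=\|\xi\|^{2s}\,G(f_1).\tag{11}$$

Now let $\xi$ have independent standard complex Gaussian coordinates. Then $\|\xi\|^2$ is a sum of $k$ independent exponential variables of mean one, so
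$$\mathbb E\,G(\xi)=k(k+1)\cdots(k+s-1)\,G(f_1).\tag{12}$$

We bound the same expectation in a second way. Let $T$ be an $s$-linear form on $\mathbb C^k$, and write $T(\xi,\dots,\xi)=\sum_\alpha t_\alpha\xi^\alpha$ in multi-index notation. Distinct monomials are orthogonal, and $\mathbb E|\xi^\alpha|^2=\alpha!$. The coefficient $t_\alpha$ is the sum of the $s!/\alpha!$ values $T(f_{j_1},\dots,f_{j_s})$ in which each index $j$ occurs $\alpha_j$ times. By the Cauchy–Schwarz inequality,
$$\mathbb E|T(\xi,\dots,\xi)|^2=\sum_\alpha\alpha!\,|t_\alpha|^2\le s!\sum_{j_1,\dots,j_s}|T(f_{j_1},\dots,f_{j_s})|^2.\tag{13}$$
Applying (13) to each term of (10) gives $\mathbb E\,G(\xi)\le s!\,Z$. By (12),
$$\Pr[e\text{ is uncut}]=\frac{k\,G(f_1)}{Z}\le\frac{s!}{(k+1)(k+2)\cdots(k+s-1)}.\tag{14}$$
The right side decreases with $s$. It equals $\frac2{k+1}$ for $s=2$, and $\frac2{s+1}$ for $k=2$.

For $k=s=2$, no other distribution gives a better general bound. Let $M$ be the graphic matroid of $K_4$. Let $H$ have three edges of weight one, each joining two disjoint edges of $K_4$. A feasible partition consists of two spanning trees. Neither tree is a star, since the complement of a star is a triangle. So both are paths, and the two end edges of each path form an uncut edge of $H$. Every feasible partition therefore cuts exactly $W/3$.

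**THEOREM 3.** *Suppose that $M$ is representable over $\mathbb C$ and every hyperedge has at least $s\ge2$ endpoints. Then some feasible partition cuts weight at least*
$$\Big(1-\frac{s!}{(k+1)\cdots(k+s-1)}\Big)W\ \ge\ \frac{k-1}{k+1}\,W.$$
*For $k=s=2$ the fraction $\frac13$ cannot be improved, even for graphic matroids.*

The graph $H$ in this example is bipartite, so the fraction in Corollary 1 is also best possible for $k=2$.

**Corollary 3.** *If $M$ is regular, the bound of Theorem 3 can be attained in expectation, up to $\varepsilon W$, in randomized polynomial time.*

*Proof.* With a totally unimodular representation, every partition into bases has weight one in (9). Thus (14) holds for the uniform distribution, which we sample as in Corollary 2. □

## 5 MAX K-CUT PROBLEM WITH SPARE PARTS

We now show that a vanishing proportion of spare parts suffices to reduce the uncut fraction from $\frac2k$ to $\frac{1+o(1)}k$, for every matroid. In this section we add no parallel copies. Suppose that $V$ can be partitioned into $q=k-\sigma$ independent sets $J_1,\dots,J_q$, where $\sigma\ge4\sqrt{k\ln k}$. We replace each hyperedge by an edge of the same weight between two of its endpoints. It suffices to find a heavy cut in the resulting graph.

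Set
$$L=\Big\lceil\frac{6k\ln k}{\sigma}\Big\rceil,\qquad m=k-L-2,\qquad\rho=\frac qm,\qquad\theta=\frac1{m+1}+\frac2{k^2}.$$
From $\sigma^2\ge16k\ln k$ and $\sigma<k$ we get $k>\sigma>16\ln k$. Hence $k\ge12$, $\ln k>2$ and $\sigma>24$. It follows that $L+2\le\frac{3\sigma}8+3\le\frac\sigma2$. Thus $\rho\le1-\frac{\sigma}{2k}$ and $\rho^L\le k^{-3}$, and we obtain
$$\eta:=\frac{\rho^L}{1-\rho}\le\frac1{2k^2},\qquad\theta\le\frac1k+\frac{2(L+2)}{k^2}\le\frac1k+\frac{15\ln k}{\sigma k}.\tag{15}$$

Consider a feasible partition $V_1,\dots,V_k$, and let $c(v)$ be the index of the part containing $v$. We say that $v\notin V_j$ is *blocked* by $V_j$ if $V_j+v$ is dependent. For every such pair we choose a node $\pi_j(v)\in V_j$ so that
$$V_j-\pi_j(v)+v\text{ is independent},\qquad|\pi_j^{-1}(u)|\le q\ \text{ for all }u\in V_j.\tag{16}$$
To see that this is possible, let $C_j(v)$ be the unique circuit of $V_j+v$ with $v$ removed. Any set $X\subseteq J_i$ of blocked nodes is independent and is spanned by $\bigcup_{v\in X}C_j(v)$. This union therefore has at least $|X|$ elements. By Hall's theorem, the blocked nodes of $J_i$ have distinct representatives in their sets $C_j(v)$. Doing this for each of the $q$ sets $J_i$ gives (16).

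**Algorithm** Ejection Walk$(H,w,M)$
**Input:** Weighted graph $H$, matroid $M$, independent sets $J_1,\dots,J_q$ partitioning $V$.
**Output:** A feasible partition with uncut weight at most $\theta W$.

1. Start with any feasible partition.
2. If the uncut weight is at most $\theta W$, output the partition. Otherwise compute the maps $\pi_j$ and choose a node $v_0$ uniformly at random.
3. Keeping the partition fixed, do the following for $t=0,1,\dots$. Choose $j_t$ uniformly among the indices different from $c(v_0),\dots,c(v_{\min\{t,L\}})$ and from $c(v_t)$. If $V_{j_t}$ does not block $v_t$, set $T=t$ and end the walk. Otherwise set $v_{t+1}=\pi_{j_t}(v_t)$.
4. Form a candidate partition by moving $v_t$ to $V_{j_t}$ for every $t\le\min\{T,L-1\}$. If $T\ge L$, also redistribute the set $R=\{v_L,\dots,v_T\}$ among the parts with indices other than $c(v_0),\dots,c(v_L)$, keeping these parts independent.
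5. Accept the candidate if it has a heavier cut. Return to Step 2.

We first check that Step 4 produces a feasible partition. If $T<L$, the indices $c(v_0),\dots,c(v_T),j_T$ are distinct. Each affected part undergoes one deletion, one exchange as in (16), or one unblocked insertion, so it remains independent. In this case we put $R=\emptyset$.

If $T\ge L$, the same argument covers the distinct parts $c(v_0),\dots,c(v_L)$ once $v_L$ is removed. Call the other parts *fresh*. For a fresh part $V_j$, let $M_j$ be the restriction to $R$ of $M/(V_j\setminus R)$. The sets $I_j=V_j\cap R$ are independent in the matroids $M_j$, and they partition $R-v_L$.

We use the augmentation theorem for matroid union (Schrijver, 2003, Theorem 42.4). Its hypothesis is a sequence of elements that starts outside $\bigcup_jI_j$, in which each element can replace the next in its set $I_j$, and the last can be added to a set $I_j$ not containing it. Its conclusion is that $\bigcup_jI_j$ together with the first element can be partitioned into sets independent in the $M_j$. The walk $v_L,\dots,v_T$ is such a sequence. So the required redistribution of $R$ exists, and the matroid partition algorithm finds it.

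Next we study how often the walk visits each node. For starting weights $\lambda\in[0,1]^V$ let
$$p_t(u)=\sum_{v\in V}\lambda(v)\Pr[T\ge t,\ v_t=u\mid v_0=v].$$
Every step has at least $m$ choices, so
$$p_{t+1}(u)\le\frac1m\sum_{v:\ \pi_{c(u)}(v)=u}p_t(v).\tag{17}$$
By (16), this gives $p_t(u)\le\rho^t\max_v\lambda(v)$. Taking $\lambda\equiv1/n$ shows that the walk in Step 3 has expected length at most $1/(1-\rho)\le k$. For every $\lambda$ we also have $\sum_{t\ge L}p_t(u)\le\eta$.

For the analysis only, we choose $\lambda$ so that all nodes are visited equally often. The vector $h=\sum_{t\ge1}p_t$ is non-negative and depends linearly on $\lambda$. By Brouwer's theorem, the coordinatewise map $\lambda\mapsto\max\{0,1-h\}$ has a fixed point in $[0,1]^V$. At this point the vector $p=\sum_{t\ge0}p_t=\lambda+h$ equals $\max\{1,h\}$. Summing (17) over $t$ gives $h(u)\le\rho\max_vp(v)$. Since $\rho<1$, the maximum of $p$ cannot exceed one. Therefore
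$$\sum_{t\ge0}p_t(u)=1\qquad\text{for every }u\in V.\tag{18}$$

Let $U$ be the current uncut weight, and let $\Delta$ be the weight of the candidate's cut minus that of the current cut. Let $d_j(v)$ be the weight of the edges from $v$ to $V_j$, and let $d(v)=\sum_jd_j(v)$. Call $v_t$ *early* if $t<L$.

An early node is the only node that leaves its part. So all its uncut edges become cut, and no such edge belongs to two early nodes. Also, early nodes move to distinct parts. So an edge that leaves the cut either has an endpoint in $R$, or joins an early node $v_t$ to a node of $V_{j_t}$. With all sums restricted to $t\le T$,
$$\Delta\ge\sum_{t<L}\big(d_{c(v_t)}(v_t)-d_{j_t}(v_t)\big)-\sum_{t\ge L}d(v_t).\tag{19}$$

Define
$$\gamma(v)=d_{c(v)}(v)-\frac{d(v)-d_{c(v)}(v)}m,$$
and note that $\gamma(v)\le d(v)$. Given the walk up to $v_t$, the index $j_t$ is uniform on at least $m$ indices, all different from $c(v_t)$. Hence the term of $v_t$ in the first sum of (19) has conditional expectation at least $\gamma(v_t)$. Using (18),
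$$\begin{aligned}\sum_v\lambda(v)\,\mathbb E[\Delta\mid v_0=v]&\ge\sum_u\gamma(u)\sum_{t<L}p_t(u)-\sum_ud(u)\sum_{t\ge L}p_t(u)\\&\ge\sum_u\gamma(u)-2\eta\sum_ud(u)\\&=2U-\frac{2(W-U)}m-4\eta W\\&=\frac{2(m+1)}m\Big(U-\frac W{m+1}\Big)-4\eta W.\end{aligned}\tag{20}$$

If $U>\theta W$, then by (15) the last expression is at least $2W/k^2$. Since $\sum_v\lambda(v)\le n$, some starting node $v$ satisfies $\mathbb E[\Delta\mid v_0=v]\ge2W/(nk^2)$. We always have $\Delta\le W$, so a walk from $v$ gains at least $W/(nk^2)$ with probability at least $1/(nk^2)$.

Each iteration therefore achieves such a gain with probability at least $1/(n^2k^2)$. At most $nk^2$ such gains can occur. The expected number of iterations is at most $n^3k^4$, and each takes expected polynomial time.

**THEOREM 4.** *Let $M$ be any matroid whose ground set is covered by $k-\sigma$ independent sets, where $\sigma\ge4\sqrt{k\ln k}$. Then Ejection Walk finds, in expected polynomial time, a feasible partition that cuts weight at least*
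$$\Big(1-\frac1k-\frac{15\ln k}{\sigma k}\Big)W.$$
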